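# EXACT QUIET PLANTING AND THE LIMITS OF INSTANCE INDISTINGUISHABILITY IN MODEL RB

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much of a random constraint instance can be left unchanged by the presence of a solution? We study this question for Model RB with $n$ variables, $m$ constraints, fixed arity $k$, constant tightness $p$, and domain size $q\sim n^\alpha$, where $1/k<\alpha<1$. The standard planting preserves the law of one constraint but not of two. We keep the null model and optimize over planted laws. At every fixed density $r>r_{\rm cr}$, we construct a law that is satisfiable with high probability and under which any $c(r_{\rm cr}/r)^{k/(k-1)}m$ relation tables have *exactly* their null joint distribution. This fraction is optimal up to the constant $c=c(k,p)$. At higher densities, a polynomial-time sampler of satisfiable instances is invisible to degree-$D$ statistics when $m=o(M(D))$, where

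$$M(D)=D\Big(\frac nD\log\big(1+\sqrt{qD/n}\big)\Big)^k .$$

For $C\log n\le D\le n\log q$, no planting with the null scope law is invisible once $m\ge CM(D)\log^k n$. In this range of $D$, the same boundary governs exact indistinguishability up to logarithmic factors if $k\ge4$, if $D$ is polylogarithmic, or if $D\ge n/\sqrt q$.

## 1 INTRODUCTION

A global label is hard to infer from local observations when those observations have the same law in both classes. Anonymous (2027), hereafter the source paper, makes this precise using planted Model RB. Above the satisfiability threshold, planted instances have a solution and null instances almost never do, although each single constraint has the same law in both classes. The agreement ends at two constraints. Pairs sharing a variable carry a signal $\Lambda_2\asymp m^2/(nq^{2k-1})$, and the source paper proves that statistics of degree $O(\log n)$ fail when $\Lambda_2\to0$.

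The pair signal comes from the generator. Forcing a tuple into a table slightly enlarges every slice through that tuple, and tables sharing a variable have the same enlarged slice. A satisfiable instance need not leave this trace. Three questions follow: (i) how many constraints can have exactly their null law in a satisfiable instance; (ii) up to what density can a solution be hidden from a given degree; and (iii) which learners fail against such a planting?

In this paper, we replace conditioning by a balanced choice among a constant number of candidate tables. The resulting signal is carried only by sets of constraints that cover each of their variables at least twice. We bound it strongly enough to cancel it exactly. We then construct polynomials that detect every planting at slightly higher density. The contributions are as follows.

- At fixed density, we raise the order of exact quietness from one constraint to a constant fraction of all constraints. The fraction is optimal up to a constant factor.
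- We determine, up to logarithmic factors, the largest density at which a solution can be hidden from degree $D$, for $C\log n\le D\le n\log q$. At logarithmic degree the scale is $(nq)^{k/2}$. This exceeds the source paper's scale by $(n/q)^{(k-1)/2}$.
- At fixed density, we derive unconditional lower bounds for adaptive table queries, constant-depth circuits, and mean-pooled message passing with a Lipschitz readout.

Balancing builds on the $t$-wise uniform plantings of Feldman et al. (2015), the exact correction on the duality method of O'Donnell & Zhao (2018), and the converse on the Kikuchi matrices of Wein et al. (2019). Appendix B gives the comparisons.

## 2 PROBLEM SETUP AND PRELIMINARIES

### 2.1 Finite Model RB

Fix $k\ge2$, $1/k<\alpha<1$, and $p\in(0,1)$. Let $q\sim n^\alpha$, $N=q^k$, and $\rho=s/N\to1-p$. An instance consists of scopes $S_a\in\binom{[n]}k$ and tables $R_a\subseteq[q]^k$ of size $s$, for $a\in[m]$. An assignment $\sigma\in[q]^n$ satisfies it if $\sigma_{S_a}\in R_a$ for every $a$.

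Under the null law $\mathbb P_0$, all scopes and tables are independent and uniform (Xu & Li, 2000). Put $r_{\rm cr}=\alpha/[-\log(1-p)]$. If $m\sim rn\log n$ with $r>r_{\rm cr}$, the expected number of solutions $q^n\rho^m$ tends to zero.

Throughout, $n$ is sufficiently large. Unsubscripted constants $c,C>0$ depend only on $k$ and $p$, and may change between occurrences.

### 2.2 Planted laws and exact quietness

A law $\mathbb P$ on instances is *admissible* if its scopes have the null law. Write $L=d\mathbb P/d\mathbb P_0$.

As in the source paper, $\mathcal H_{\le D}$ consists of polynomials of degree at most $D$ in the indicators $Y_{a,z}=\mathbf 1\{z\in R_a\}$, with coefficients depending arbitrarily on the scopes. The projection of $L$ onto this space in $L^2(\mathbb P_0)$ is $L_{\le D}$. Thus

$$\|L_{\le D}\|_2^2-1=\sup_{0\neq f\in\mathcal H_{\le D}}\frac{(\mathbb Ef-\mathbb E_0f)^2}{\mathbb E_0f^2}.\tag{1}$$

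Let $\mathcal F_{\le D}\supseteq\mathcal H_{\le D}$ be the span of all functions that depend on the scopes and at most $D$ tables.

**Definition 2.1 (Exact quietness).** An admissible law is *$D$-quiet* if, conditional on all scopes, every set of at most $D$ tables has its null joint law.

Equivalently, $\mathbb Ef=\mathbb E_0f$ for all $f\in\mathcal F_{\le D}$. In particular, $\|L_{\le D}\|_2=1$. The standard planting of Xu et al. (2007) is 1-quiet but not 2-quiet.

**Remark 2.2.** With positive null probability, $\lfloor1/p\rfloor+1$ constraints sharing a variable forbid all of its values. When $\min(D,m)>1/p$, a $D$-quiet law therefore cannot be satisfiable with probability one. We ask for probability $1-o(1)$.

### 2.3 The density scale

For $u,t\ge1$, define

$$M_u(t)=t\Big(\frac nt\log\big(1+\sqrt{ut/n}\big)\Big)^k,\qquad M=M_q .$$

With $x=\sqrt{ut/n}$, we have $t^{k/2-1}M_u(t)=(nu)^{k/2}(\log(1+x)/x)^k$, which decreases in $t$. Hence

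$$M_u(t)\ge(D/t)^{k/2-1}M_u(D)\qquad(1\le t\le D).\tag{2}$$

The scale has two branches. For $D\le n/q$, it satisfies $M(D)\asymp D(nq/D)^{k/2}$. For $n/q\le D\le n\log q$, it equals $D(n/D)^k$ up to a factor between $(\log2)^k$ and $(\log n)^k$.

## 3 OPTIMAL QUIET PLANTING OF THE GLOBAL WITNESS

Proofs are in Appendix A.

### 3.1 Balanced planting

**Theorem 3.1 (Balanced planting).** There is an admissible law $\mathbb P_{\rm b}$, samplable in time polynomial in $n$ and $m$, that is satisfiable with probability at least $1-me^{-cq}$. For every integer $D\ge2$, it has the following properties.

(a) Its likelihood ratio satisfies

$$\|L_{\le D}\|_2^2-1\le\sum_{t=2}^D\Big(\frac{Cm}{M(t)}\Big)^t .$$

(b) There is a $D$-quiet law $\mathbb P_D$ with

$$d_{\rm TV}(\mathbb P_D,\mathbb P_{\rm b})\le\sum_{t=2}^D\min\left\{\Big(\frac{CDm}{tM(t)}\Big)^{t/2},\ \Big(\frac{Cm}{M_{\sqrt q}(t)}\Big)^t\right\}.$$

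The sampler does not depend on $D$. The law $\mathbb P_D$ comes from a duality argument, and we do not claim that it can be sampled exactly in polynomial time.

### 3.2 A limit for every planting

**Theorem 3.2 (Universal visibility).** There is a constant $C$ with the following property. Suppose $C\log n\le D\le n\log q$ and

$$m\ge C\min\left\{D\Big(\frac{n\log q}D\Big)^k,\ D\Big(\frac{nq\log n}D\Big)^{k/2}\right\}.\tag{3}$$

Then there are a nonnegative $f\in\mathcal H_{\le D}$ with $\mathbb E_0f^2\to0$ and a scope event of probability $1-o(1)$ on which $f\ge1$ for every satisfiable instance. Consequently, every admissible law that is satisfiable with probability bounded away from zero has $\|L_{\le D}\|_2\to\infty$.

One polynomial thus detects all plantings, including those that cannot be sampled efficiently.

### 3.3 Exact quietness to linear order

**Corollary 3.3 (Fixed density).** Let $m\sim rn\log n$ with fixed $r>r_{\rm cr}$, and put $\delta=(r_{\rm cr}/r)^{k/(k-1)}$.

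(a) For $D=\lfloor c\delta m\rfloor$, the law $\mathbb P_{\rm b}$ is within $o(1)$ in total variation of a $D$-quiet law. Both are satisfiable with probability $1-o(1)$.

(b) For fixed $\epsilon>0$ and $D\ge(1+\epsilon)\delta m$, every $D$-quiet law is unsatisfiable with probability $1-o(1)$.

The two classes can therefore have opposite labels with high probability while agreeing exactly on every set of $\Theta(n\log n)$ constraints. This includes binary constraints, although their scope graph has many short cycles.

### 3.4 The full tradeoff

**Corollary 3.4 (Density versus order).** Let $M^\circ(D)=\max\{M(D)D^{-\max(2-k/2,\,0)},\ M_{\sqrt q}(D)\}$.

(a) If $m=o(M(D))$, then $\mathbb P_{\rm b}$ is satisfiable with probability $1-o(1)$ and has $\|L_{\le D}\|_2^2=1+o(1)$.

(b) If $m=o(M^\circ(D))$, then $\mathbb P_{\rm b}$ is within $o(1)$ of a $D$-quiet law, and both are satisfiable with probability $1-o(1)$.

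(c) If $C\log n\le D\le n\log q$ and $m\ge CM(D)\log^kn$, the conclusion of Theorem 3.2 holds. If also $D\ge n/q^{1-\epsilon}$ for fixed $\epsilon>0$, then $m\ge C_\epsilon M(D)$ suffices.

In the range of (c), parts (a) and (c) match up to logarithmic factors for every arity. Parts (b) and (c) match in the same sense if $k\ge4$, if $D$ is polylogarithmic, or if $D\ge n/\sqrt q$.

For example, when $D=\Theta(\log n)$, exact quietness is possible for

$$m=o\big((nq)^{k/2}/(\log n)^{\max(1,\,k/2-1)}\big).$$

By Eq. (3), every planting is visible at some degree $O(\log n)$ once $m\ge C(nq)^{k/2}\log n$.

## 4 CONSEQUENCES FOR GRAPH LEARNING

A small low-degree norm controls means relative to variances. Closeness to an exactly quiet law also controls acceptance probabilities.

**Corollary 4.1 (Unconditional lower bounds).** Let $m\sim rn\log n$ with fixed $r>r_{\rm cr}$, and take $D$ as in Corollary 3.3(a). The acceptance probabilities under $\mathbb P_{\rm b}$ and $\mathbb P_0$ differ by $o(1)$ for each of the following tests.

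(a) Any algorithm that knows the scopes and adaptively reads at most $D$ tables.

(b) Any AND/OR/NOT circuit of fixed depth $d$ and size at most $\exp(n^{\gamma_d})$, where $\gamma_d>0$ is a constant. Each input may be any Boolean function of the scopes and one table.

(c) For $k=2$, any $d$-layer message-passing network on the microstructure graph, of any width, that satisfies these conditions:

- Each initial feature depends only on the scopes and the node's incident edges.
- The node outputs lie in $[-1,1]$ and are averaged.
- The acceptance probability is a function of this average with Lipschitz constant $o(n/b)$, where $b=(C_r\log n)^{d+1}$ for a constant $C_r$.

Here the microstructure graph has one node per variable–value pair. Its edges join values of the same variable and forbidden pairs. Part (c) is nontrivial up to depth $(1-\epsilon)\log n/\log\log n$. It permits features that identify variables and scopes. It does not cover global feature normalization, such as the source paper's division by the maximum degree.

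## 5 CONCLUSION

Pairwise visibility in Model RB is a property of the standard generator. At fixed density, satisfiable instances can agree exactly with null instances on any set containing a small constant fraction of the constraints. At higher density, $M(D)$ is the limit of low-degree invisibility up to logarithmic factors.

Our bounds for *exact* quietness leave a polynomial gap when $k\in\{2,3\}$ and $n^{\epsilon}\le D\le n^{1-\epsilon}/\sqrt q$. We also make no hardness claim against general polynomial-time algorithms.

## REFERENCES

S. Allen, R. O'Donnell, and D. Witmer. How to refute a random CSP. *FOCS*, 2015.

Anonymous. Instance indistinguishability and the limits of graph learning: A local-global perspective. Under review, ICLR 2027.

B. Applebaum and S. Lovett. Algebraic attacks against random local functions and their countermeasures. *STOC*, 2016.

A. Bandeira, J. Banks, D. Kunisky, C. Moore, and A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. *COLT*, 2021.

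B. Barber, D. Kühn, A. Lo, R. Montgomery, and D. Osthus. Fractional clique decompositions of dense graphs and hypergraphs. *J. Combin. Theory B*, 2017.

M. Braverman. Polylogarithmic independence fools AC⁰ circuits. *J. ACM*, 2010.

S. O. Chan, T. d'Orsi, and J. Xu. Strongly refuting random CSP without literals. arXiv:2604.27336, 2026.

V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015.

V. Guruswami, P. Kothari, and P. Manohar. Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random. *STOC*, 2022.

J.-T. Hsieh, D. Kane, P. Kothari, J. Li, S. Mohanty, and S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850, 2026.

P. Kothari, A. Louis, R. Paul, and P. Raghavendra. Improved certificates for independence number in semirandom hypergraphs. arXiv:2603.08693, 2026.

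P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

P. Kothari, S. Vempala, A. Wein, and J. Xu. Is planted coloring easier than planted clique? *COLT*, 2023.

F. Krzakala and L. Zdeborová. Hiding quiet solutions in random constraint satisfaction problems. *Phys. Rev. Lett.*, 2009.

D. Kunisky. Low coordinate degree algorithms II: Categorical signals and generalized stochastic block models. arXiv:2412.21155, 2024.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

R. O'Donnell and Y. Zhao. On closeness to k-wise uniformity. arXiv:1806.03569, 2018.

A. Schmidhuber and M. Hastings. The Kikuchi hierarchy is sharp for kXOR. arXiv:2607.29672, 2026.

A. Wein, A. El Alaoui, and C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.

K. Xu, F. Boussemart, F. Hemery, and C. Lecoutre. Random constraint satisfaction: Easy generation of hard (satisfiable) instances. *Artificial Intelligence*, 2007.

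K. Xu and W. Li. Exact phase transitions in random constraint satisfaction problems. *JAIR*, 2000.

## A TECHNICAL PROOFS AND DERIVATIONS

### A.1 Balanced decks

Let $J$ be the least power of two with $J\ge4/(1-p)$. A *line* in $[q]^k$ is a set of $q$ tuples that agree outside one coordinate. Write $\phi\equiv\psi$ if two functions have equal sums on every line.

**Lemma A.1 (Balanced deck).** One can sample in polynomial time a *deck* of tables $R^j$ and weights $w^j:[q]^k\to[0,J]$, indexed by $j\in\mathbb Z_J$, such that:

1. Each $R^j$ is a uniform size-$s$ table.
2. $J^{-1}\sum_jw^j(x)=1$ for every $x$.
3. Each $w^j$ has average one on every line.
4. The law of the weights is invariant under separate permutations of the values in each coordinate.
5. With probability at least $1-e^{-cq}$, every $w^j$ vanishes outside $R^j$.

*Proof.* Color the tuples independently and uniformly from $\mathbb Z_J$, with color classes $\Gamma_j$. Let $R^j$ be a uniform size-$s$ superset of $\Gamma_j\cup\Gamma_{j+1}$ if one exists, and a uniform size-$s$ table otherwise. Its law is invariant under all permutations of $[q]^k$, which proves item 1.

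Suppose $x,x'$ differ in every coordinate. For $I\subseteq[k]$, let $x^I$ take its coordinates in $I$ from $x'$ and the rest from $x$. Then

$$\Delta_{x,x'}:=\sum_I(-1)^{|I|}\mathbf 1_{x^I}\equiv0 .$$

Let $\mathcal N_j(x)$ be the set of such $x'$ for which $x^I\in\Gamma_j$ for all $I\ne\varnothing$. Set $\kappa=J^{-2^k}$, $\varepsilon=\kappa/(2\cdot4^kJ)$, and $\phi_j=\mathbf 1_{\Gamma_j}-1/J$. Call the coloring *good* if, for all $j$ and $x$:

- $|\Gamma_j\cup\Gamma_{j+1}|\le s$;
- every line average of $\phi_j$ has absolute value at most $\varepsilon$;
- $|\mathcal N_j(x)|\ge\kappa N$.

Hoeffding's inequality handles the first two conditions. For the third, the mean is $J\kappa(q-1)^k\ge2\kappa N$. Recoloring a tuple at Hamming distance $i\ge1$ from $x$ changes the count by at most $q^{k-i}$. The squares of these bounds sum to at most $2^kq^{2k-1}$. McDiarmid's inequality and a union bound show that the coloring is good with probability at least $1-e^{-cq}$.

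For a bad coloring, put $w^j=1$. For a good one, define

$$\psi_j=\frac12\sum_{i=0}^{j-1}(\phi_i+\phi_{i+1}),\qquad0\le j\le J .$$

Then $\psi_0=\psi_J=0$, and all line averages are at most $J\varepsilon$ in absolute value. Let $A_i$ average over coordinate $i$, and put $\psi_j'=\psi_j-\prod_i({\rm Id}-A_i)\psi_j$. We have $\psi_j'\equiv\psi_j$. Expanding the product gives $\|\psi_j'\|_\infty\le2^kJ\varepsilon$.

We move $\psi_j'$ onto $\Gamma_j$ by setting

$$\xi_j=\sum_x\frac{\psi_j'(x)}{|\mathcal N_j(x)|}\sum_{x'\in\mathcal N_j(x)}(\mathbf 1_x-\Delta_{x,x'}).$$

This function is supported on $\Gamma_j$, and $\xi_j\equiv\psi_j$. For fixed $I$ and $z$, at most $N$ pairs $(x,x')$ have $x^I=z$. Hence $\|\xi_j\|_\infty\le4^kJ\varepsilon/\kappa=1/2$. Finally, set

$$w^j=J\big(\tfrac12\mathbf 1_{\Gamma_j}+\xi_j+\tfrac12\mathbf 1_{\Gamma_{j+1}}-\xi_{j+1}\big).$$

These weights lie in $[0,J]$ and vanish outside $R^j$. Summing over $j$ gives item 2. Item 3 follows from

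$$w^j/J\equiv1/J+\tfrac12(\phi_j+\phi_{j+1})+\psi_j-\psi_{j+1}=1/J .$$

Every step takes polynomial time and commutes with the permutations in item 4. □

**Definition of $\mathbb P_{\rm b}$.** Draw the scopes and an independent deck for each constraint. Call these data $W$. Draw $\sigma$ uniformly. Independently for each $a$, choose $y_a=j$ with probability $w_a^j(\sigma_{S_a})/J$, and output $R_a=R_a^{y_a}$.

By item 5, $\sigma$ is a solution with probability at least $1-me^{-cq}$. If $y$ is instead uniform on $\mathbb Z_J^m$, item 1 shows that the output law is $\mathbb P_0$.

### A.2 Orthogonal expansion over cores

In Appendices A.2–A.4, norms and inner products of functions of $y$ use the uniform measure. A function of $y$ has *degree* at most $D$ if it is a sum of functions of at most $D$ coordinates.

Put $g_a(x,j)=w_a^j(x)-1$. Given $W$, the planted density of $y$ is

$$K=\sum_{A\subseteq[m]}K_A,\qquad K_A(y)=\mathbb E_\sigma\prod_{a\in A}g_a(\sigma_{S_a},y_a).$$

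By item 2, $K_A$ has mean zero in each $y_a$ with $a\in A$. The components are therefore orthogonal, and $K_{=t}:=\sum_{|A|=t}K_A$ is orthogonal to all functions of degree below $t$.

Call $A$ a *core* if every variable covered by its scopes is covered at least twice. Let $v(A)$ be the number of covered variables.

**Lemma A.2 (Core weights).** If $A$ is not a core, then $K_A=0$. Otherwise, averaging over decks gives

$$\mathbb E\|K_A\|_2^2\le J^{|A|}(q-1)^{-v(A)} .$$

*Proof.* If a variable is covered once, averaging over its value gives zero by item 3.

Consider the kernel $\mathbb E[g(x,j)g(x',j)]$, averaged over one deck and a uniform $j$. By item 4, it depends only on the set of coordinates where $x$ and $x'$ agree. By item 3, turning one agreement into a disagreement multiplies it by $-1/(q-1)$. It therefore equals $\beta\prod_i\zeta(x_i,x_i')$, where $\zeta$ is $1$ on equal arguments and $-1/(q-1)$ otherwise. Here $0\le\beta\le\mathbb E(w^j(x))^2\le J$.

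Introduce two independent assignments, and let $d_i$ be the number of scopes in $A$ containing variable $i$. Independence of the decks gives

$$\mathbb E\|K_A\|_2^2=\beta^{|A|}\prod_i\mathbb E\zeta^{d_i}.$$

For $d\ge2$, we have $|\mathbb E\zeta^d|\le\mathbb E\zeta^2=1/(q-1)$. □

### A.3 Weighted count of cores

**Lemma A.3 (Core count).** For $u\ge1$ and integers $t\ge1$,

$$\mathbb E_S\sum_{A\text{ core},\,|A|=t}u^{-v(A)}\le\big(Cm/M_u(t)\big)^t .$$

*Proof.* A core of size $t$ covers $v\le kt/2$ variables. A given $v$-set contains $t$ given random scopes with probability at most $(v/n)^{kt}$. With $\mu=n/u$, the expectation is at most

$$\Big(\frac{em}t\Big)^tn^{-kt}\sum_{1\le v\le kt/2}\Big(\frac{e\mu}v\Big)^vv^{kt}.$$

Put $\theta=\log(1+\sqrt{t/\mu})$, so that $M_u(t)=t(n\theta/t)^k$. It suffices to bound each summand by $C^t(t/\theta)^{kt}$. We use the inequality $(ea/v)^v\le e^a$ for $a>0$.

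If $t\le\mu$, then $(e\mu/v)^v\le e^t(\mu/t)^{kt/2}$. The summand is at most $e^tk^{kt}(\mu t)^{kt/2}$, and $\sqrt{\mu t}\le t/\theta$.

If $t>\mu$, use $v^{kt}\le(kt/\theta)^{kt}e^{\theta v}$. The remaining factor satisfies

$$(e\mu e^\theta/v)^v\le\exp(\mu e^\theta)=\exp(\mu+\sqrt{\mu t})\le e^{2t}.\qquad\square$$

A function of $t$ coordinates satisfies $\|K_A\|_\infty\le J^{t/2}\|K_A\|_2$. Combine this with Lemma A.2 and Jensen's inequality, and apply Lemma A.3 with $u=q$ and $u=\sqrt q$. Since $(q-1)^{-v(A)}\le2^{kt}q^{-v(A)}$, we obtain

$$K_{=1}=0,\qquad\mathbb E_W\|K_{=t}\|_2^2\le\Big(\frac{Cm}{M(t)}\Big)^t,\qquad\mathbb E_W\|K_{=t}\|_\infty\le\Big(\frac{Cm}{M_{\sqrt q}(t)}\Big)^t.\tag{4}$$

### A.4 Exact correction

**Lemma A.4 (Correction by levels).** Let $K$ be a probability density on $\mathbb Z_J^m$, and put

$$\eta=\sum_{t=1}^D\min\big\{\|K_{=t}\|_\infty,\ (18J^3D/t)^{t/2}\|K_{=t}\|_2\big\}.$$

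Some density $K^*$ within total variation distance $\eta$ of $K$ is uniform on every set of at most $D$ coordinates.

*Proof.* We use hypercontractivity on product spaces (O'Donnell, 2014, Theorem 10.21) in the following form. If $F$ has degree at most $t$ on $\mathbb Z_J^m$ and $b\ge2$, then

$$\|F\|_b\le((b-1)J)^{t/2}\|F\|_2 .$$

Let $f$ have degree at most $D$. The case $b=4$, together with $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, gives $\|f\|_2\le(3J)^D\|f\|_1$.

For $t\le D$, take $b=2D/t$ and let $b'$ be its conjugate exponent. Interpolation gives

$$\|f\|_{b'}\le\|f\|_1^{1-t/D}\|f\|_2^{t/D}\le(3J)^t\|f\|_1 .$$

Hölder's inequality now yields $|\langle f,K_{=t}\rangle|\le(18J^3D/t)^{t/2}\|K_{=t}\|_2\|f\|_1$. The bound $\|K_{=t}\|_\infty\|f\|_1$ also holds. Summing over $t$ gives

$$|\langle f,K-1\rangle|\le\eta\|f\|_1 .$$

By Hahn–Banach, there is a function $H$ with $\|H\|_\infty\le\eta$ and $\langle f,H\rangle=\langle f,K-1\rangle$ for all $f$ of degree at most $D$. Define

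$$K^*=\frac{K+\eta-H}{1+\eta}.$$

Then $K^*\ge K/(1+\eta)\ge0$, and $\langle f,K^*\rangle=\langle f,1\rangle$ for every such $f$. Thus $K^*$ is a density with the required marginals, at distance at most $\eta/(1+\eta)$ from $K$. □

**Proof of Theorem 3.1.** Sampling and satisfiability were established in Appendix A.1.

For fixed $W$, a statistic $f\in\mathcal F_{\le D}$ becomes a function $F$ of $y$ of degree at most $D$. Hence

$$\mathbb E_{\rm b}f-\mathbb E_0f=\mathbb E_W\Big\langle F,\sum_{t=2}^DK_{=t}\Big\rangle,\qquad\mathbb E_W\|F\|_2^2=\mathbb E_0f^2 .$$

Cauchy–Schwarz, orthogonality, and Eqs. (1) and (4) prove (a).

For (b), apply Lemma A.4 for each $W$. Define $\mathbb P_D$ by drawing $W$, drawing $y$ from $K^*$, and outputting the selected tables. Any $D$ coordinates of $y$ are jointly uniform and independent of $W$, so $\mathbb P_D$ is $D$-quiet. Its distance from $\mathbb P_{\rm b}$ is at most $\mathbb E_W\eta$. Jensen's inequality and Eq. (4) give the stated bound. □

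### A.5 Universal visibility

We prove Theorem 3.2. Its final assertion follows from $\|L_{\le D}\|_2\ge\mathbb Ef/(\mathbb E_0f^2)^{1/2}$. It remains to construct $f$ under each bound in Eq. (3). We always set $f=0$ outside the scope event.

**First bound: a small subinstance.** Suppose $m\ge CD(n\log q/D)^k$. Let $v=\lfloor pD/(8\log q)\rfloor$, so that $k\le v\le n$ for large $C$. A scope lies in $[v]$ with probability at least $(v/(kn))^k$. For large $C$, the expected number of such scopes is at least $2D$. With probability $1-o(1)$ there are at least $D$.

Let $f$ count the assignments to $[v]$ that satisfy the first $D$ of these constraints. It has degree at most $D$ and is at least one on satisfiable instances. Since $f\le q^v$ and $\rho\le1-p/2$,

$$\mathbb E_0f^2\le q^{2v}\rho^D\le e^{-pD/4}\to0 .$$

**Second bound: a matrix on partial assignments.** Suppose $m\ge CD(nq\log n/D)^{k/2}$. Put $h=\lfloor k/2\rfloor$, $p_n=1-\rho$, and $\ell=\lfloor D/(40\log n)\rfloor$. For large $C$, we have $k\le\ell\le n/40$ and

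$$m\ge80^{-k/2}CD(nq/\ell)^{k/2}.$$

*Step 1: pruning.* Split each scope uniformly at random into two $h$-sets $S_a^-,S_a^+$ and, if $k$ is odd, a remaining *pivot* $i_a$. For odd $k$, group the constraints by pivot, giving $n_g=n$ groups. For even $k$, use a single group, so $n_g=1$.

Call $a$ *active* at an $\ell$-set $U$ if $U\cap(S_a^-\cup S_a^+)$ equals $S_a^-$ or $S_a^+$. In that case put $U^a=U\triangle(S_a^-\cup S_a^+)$. Each constraint is active at a fraction

$$\pi=2\binom{n-2h}{\ell-h}\Big/\binom n\ell\ge c(\ell/n)^h$$

of the $\ell$-sets. Put $\nu=m\pi/n_g$. The bound on $m$, together with $\ell\le D$, gives

$$\nu\ge C_1Dq^h\quad(k\text{ even}),\qquad n\nu^2\ge C_1Dq^k\quad(k\text{ odd}),\tag{5}$$

where $C_1\to\infty$ as $C\to\infty$. Since $\alpha>1/k$, both cases give $\nu\ge n^{\Omega(1)}$.

Call $U$ *heavy* if some group has more than $20\nu$ constraints active at $U$. *Keep* the pair $(a,U)$ if $a$ is active at $U$ and neither $U$ nor $U^a$ is heavy. Let $\pi_a$ be the fraction of $\ell$-sets $U$ for which $(a,U)$ is kept.

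Condition on the split scope of $a$. For fixed $U$ and a fixed group, the number of other active constraints is binomial with mean at most $2\nu$. Chernoff's bound shows that $U$ is heavy with probability at most $n2^{-19\nu}$. Markov's inequality gives

$$\Pr(\pi_a<\pi/2)\le4n2^{-19\nu}.$$

Since $m\le\nu n^{O(1)}$, with probability $1-o(1)$ all $\pi_a\ge\pi/2$. Our scope event is that some choice of splits has this property. Fix such scopes and splits.

*Step 2: a solution forces a large eigenvalue.* A *state* is a pair $(U,\tau)$ with $|U|=\ell$ and $\tau\in[q]^U$. There are at most $(nq)^\ell$ states.

For $z\in[q]^{S_a}$, define a symmetric $0/1$ matrix $B_{a,z}$. It joins $(U,\tau)$ to $(U^a,\tau')$ when $(a,U)$ is kept, $\tau$ and $\tau'$ agree on $U\cap U^a$, and together they agree with $z$ on $S_a^-\cup S_a^+$. Each row contains at most one nonzero entry. Put

$$Q_{a,x}=\frac\pi{\pi_a}\sum_{z:\,z_{i_a}=x}(Y_{a,z}-\rho)B_{a,z}.$$

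For even $k$, omit $x$ and sum over all $z$. Define

$$T=\sum_aQ_a\quad(k\text{ even}),\qquad T=\sum_{i,x}\ \sum_{a\ne b:\ i_a=i_b=i}Q_{a,x}\otimes Q_{b,x}\quad(k\text{ odd}).$$

Suppose $\sigma$ is a solution. Let $e$ be the unit vector that is constant on the states $(U,\sigma_U)$ and zero elsewhere. Then $e^\top Q_{a,x}e=\pi t_{a,x}$. Here $t_{a,x}=Y_{a,z}-\rho$, where $z$ is $\sigma_{S_a}$ with its pivot value replaced by $x$. Thus $|t_{a,x}|\le1$, and $t_{a,x}=p_n$ when $x=\sigma_{i_a}$.

For even $k$, this gives $e^\top Te=p_n\nu=:\Theta$. For odd $k$, the quadratic form at $e\otimes e$ is

$$\pi^2\sum_{i,x}\Big[\Big(\sum_{a:\,i_a=i}t_{a,x}\Big)^2-\sum_{a:\,i_a=i}t_{a,x}^2\Big]\ge\pi^2\Big(\frac{p_n^2m^2}n-qm\Big)\ge\frac{p_n^2n\nu^2}2=:\Theta .$$

The first inequality keeps the squares with $x=\sigma_i$ and applies Cauchy–Schwarz. The second uses $m\ge Cnq$. Hence $\|T\|\ge\Theta$ on every satisfiable instance.

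*Step 3: Gaussian comparison.* Realize each null table $R_a$ as the positions of the $s$ largest entries of an independent standard Gaussian vector $\xi_a\in\mathbb R^N$. By symmetry,

$$\mathbb E[\xi_{a,z}\mid R_a]=\lambda(Y_{a,z}-\rho)$$

for some $\lambda$. The expected sum of the $s$ largest entries is then $N\rho(1-\rho)\lambda$.

To bound this sum below, take the larger entry in each of $\min(s,N-s)$ disjoint pairs, and complete the selection with fixed unpaired entries. The maximum of two independent standard Gaussians has mean above $1/2$. Since $\min(s,N-s)\ge N\rho(1-\rho)$, we get $\lambda\ge1/2$.

The function $\Phi(T)=\operatorname{tr}T^{2j}$ is convex on symmetric matrices. Each term of $T$ is linear in each table that it involves. By Jensen's inequality, we may bound $\mathbb E_0\Phi(T)$ by replacing $Y_{a,z}-\rho$ with $2\xi_{a,z}$.

For $\iota=(i,x)$, let $G_\iota$ be $\sum_{a:\,i_a=i}Q_{a,x}$ with $\xi_{a,z}$ in place of $Y_{a,z}-\rho$. For even $k$ there is a single such matrix $G$. We obtain

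$$\mathbb E_0\Phi(T)\le\mathbb E\Phi(2G)\quad(k\text{ even}),\qquad\mathbb E_0\Phi(T)\le\mathbb E\Phi\Big(16\sum_\iota G_\iota\otimes G_\iota'\Big)\quad(k\text{ odd}),\tag{6}$$

where the primed matrices are independent copies.

The odd case uses the standard decoupling argument. The sum over $a\ne b$ is four times the average, over a uniform set $I\subseteq[m]$, of the sum over $a\in I$ and $b\notin I$. For fixed $I$, replacing the second variables by independent copies preserves the law. The result is a conditional expectation of the full sum over $a,b$. Two applications of Jensen's inequality give Eq. (6).

*Step 4: trace moments.* Put $V=80\nu q^h$, and let $\gamma_\iota$ be independent scalar standard Gaussians. We claim that

$$0\le\mathbb E\operatorname{tr}(G_{\iota_1}\cdots G_{\iota_{2j}})\le(nq)^\ell V^j\,\mathbb E[\gamma_{\iota_1}\cdots\gamma_{\iota_{2j}}].\tag{7}$$

Apply Wick's formula. The final expectation counts the pairings that match equal indices. For each pairing, the trace counts weighted closed walks on states in which paired steps have the same label $(a,z)$.

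At the first step of a pair there are at most $20\nu q^h$ possible labels. Indeed, at most $20\nu$ constraints of the group are kept at the current set, and only $h$ coordinates of $z$ are free. The second step of the pair is forced. Each pair has weight at most four. This proves Eq. (7).

For even $k$, it follows that $\mathbb E_0\Phi(T)\le(nq)^\ell(8jV)^j$. For odd $k$, expanding the tensor product squares the expectation in Eq. (7). For $j\le D\le nq$, we get

$$\mathbb E_0\Phi(T)\le16^{2j}(nq)^{2\ell}V^{2j}\,\mathbb E\Big(\sum_\iota\gamma_\iota\gamma_\iota'\Big)^{2j}\le16^{2j}(nq)^{2\ell}V^{2j}(2j)^j(3nq)^j .$$

Divide by $\Theta^{2j}$. Apart from the dimension factor, the bounds become $(C_2jq^h/\nu)^j$ and $(C_2jq^k/(n\nu^2))^j$, where $C_2$ is independent of $C$. By Eq. (5), a sufficiently large $C$ gives

$$\mathbb E_0\operatorname{tr}(T/\Theta)^{2j}\le(nq)^{2\ell}e^{-j}\qquad(1\le j\le D).$$

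Finally, take $j_0=\lfloor D/4\rfloor$ and $f=\operatorname{tr}(T/\Theta)^{2j_0}$. This polynomial is nonnegative and has degree at most $D$. By Step 2, it is at least one on satisfiable instances. Cauchy–Schwarz on the eigenvalues gives

$$\mathbb E_0f^2\le(nq)^{2\ell}\,\mathbb E_0\operatorname{tr}(T/\Theta)^{4j_0}\le(nq)^{4\ell}e^{-2j_0}\le e^{D/5-D/2+2}\to0.\qquad\square$$

### A.6 Proofs of the corollaries

**Proof of Corollary 3.3.** For $D=\lfloor c\delta m\rfloor$, the logarithm in $M_{\sqrt q}(D)$ is $(\alpha/4+o(1))\log n$. Therefore

$$\frac{M_{\sqrt q}(D)}m\longrightarrow(c\delta)^{1-k}\Big(\frac\alpha{4r}\Big)^k=c^{1-k}\Big(\frac{-\log(1-p)}4\Big)^k .$$

By Eq. (2), a small $c$ makes the $t$-th term in Theorem 3.1(b) at most $2^{-t}$. For fixed $t$, the term tends to zero because $M_{\sqrt q}(t)\asymp(n\sqrt q)^{k/2}\gg m$. Dominated convergence proves (a).

For (b), choose $x<1$ with $\delta<x^k<(1+\epsilon)\delta$. With probability $1-o(1)$, the first $\lceil xn\rceil$ variables contain $(1+o(1))x^km\le D$ scopes. Conditional on such scopes, this subinstance has its null law. Its expected number of solutions is

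$$\exp\big\{\alpha xn\log n\,\big(1-x^{k-1}r/r_{\rm cr}+o(1)\big)\big\}.$$

This tends to zero because $x^{k-1}>r_{\rm cr}/r$. □

**Proof of Corollary 3.4.** For $t\le D$, Eq. (2) gives $M_u(t)\ge M_u(D)$ and

$$\frac D{tM(t)}\le\frac{D^{\max(2-k/2,\,0)}}{M(D)}.$$

The relevant series in Theorem 3.1 is thus bounded by a geometric series with ratio $o(1)$. Also $m$ is polynomial in $n$, so $me^{-cq}\to0$. This proves (a) and (b).

For (c), use the second bound in Eq. (3) when $D\le n/q$, and the first otherwise. If $D\ge n/q^{1-\epsilon}$, the logarithm in $M(D)$ is at least $(\epsilon/2)\log q$, so the first bound is $O_\epsilon(M(D))$. □

**Proof of Corollary 4.1.** It suffices to compare $\mathbb P_0$ with $\mathbb P_D$, at a cost of $o(1)$.

(a) The acceptance probability belongs to $\mathcal F_{\le D}$.

(b) Condition on $W$ and encode each $y_a$ by $\log_2J$ bits. These bits are $D$-wise uniform under $\mathbb P_D$ and fully uniform under $\mathbb P_0$. Each circuit input becomes a constant-size DNF in the bits. Braverman (2010) proved that $(\log(\mathsf s/\varepsilon))^{O(d^2)}$-wise uniformity fools circuits of size $\mathsf s$ and fixed depth $d$ with error $\varepsilon$. Since $D\ge n$, a small $\gamma_d$ gives the claim.

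(c) With probability $1-o(1)$, every variable belongs to $O_r(\log n)$ scopes. Condition on such scopes. Each node output then depends on at most $b$ tables. If $b>D$, the Lipschitz constant is $o(1)$ and the claim is immediate.

Otherwise, every polynomial of degree $t=\lfloor D/b\rfloor$ in the average output belongs to $\mathcal F_{\le D}$. By Jackson's theorem, a $\Lambda$-Lipschitz function on $[-1,1]$ is uniformly within $O(\Lambda/t)$ of such a polynomial. The acceptance probabilities therefore differ by $O(\Lambda b/D)=o(1)$. □

## B EXTENDED RELATED WORK

**Quiet planting.** Krzakala & Zdeborová (2009) studied plantings that preserve properties of random CSPs. The use of local laws with uniform marginals appears in Feldman et al. (2015) and in the sum-of-squares bounds of Kothari et al. (2017). Bandeira et al. (2021) and Kothari et al. (2023) relate quiet plantings to the hardness of refutation.

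The closest analogue of Theorem 3.1(a) is the independent-set planting of Kothari et al. (2026), which cancels the contributions of subgraphs with leaves. Its conclusion is a small low-degree advantage, rather than equality of marginals. Our box corrections follow the gadget method for fractional decompositions of Barber et al. (2017). The orthogonal expansion follows the source paper and the coordinate-degree framework of Kunisky (2024).

**Exact independence.** Local generators with resilient predicates have bounded independence on expanding hypergraphs (see Applebaum & Lovett, 2016). That argument excludes small cores. At fixed Model RB density it reaches order about $n/(\log n)^{2/(k-2)}$ for $k\ge3$, and only bounded order for $k=2$. We allow cores, use the large domain to make their total contribution small, and then cancel it. This reaches the optimal order $n\log n$.

O'Donnell & Zhao (2018) use duality and hypercontractivity to bound the distance to $D$-wise uniformity by $e^D$ times the norm of the nonconstant low-degree part. Lemma A.4 applies their method level by level. The decks make it applicable by reducing each table, which has exponentially many values, to a coordinate with constantly many. Hsieh et al. (2026) derive other rigorous consequences of low-degree indistinguishability.

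**Refutation.** Appendix A.5 adapts the matrices of Wein et al. (2019). The Cauchy–Schwarz step at odd arity and the pruning of heavy rows follow the approach of Guruswami et al. (2022). Schmidhuber & Hastings (2026) obtain the Boolean $k$XOR tradeoff without logarithmic loss, and Chan et al. (2026) treat general CSPs without literals. The large-alphabet refutation bound of Allen et al. (2015) carries a factor $q^{O(k)}$. When $q$ is polynomial in $n$, this factor changes the exponent of the threshold. To our knowledge, these works do not determine that dependence, which here produces the two branches of $M(D)$.
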